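\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

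\title{Sharp Bounds on the Value of Dynamic Interventions\\ in Linear-Quadratic Network and Graphon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a central planner can gain by using dynamic instead of static targeted interventions. We consider linear-quadratic network and graphon games without memory, with interaction strength at most $\rho<1$, and budgets that may restrict the spending on each player. On finite networks with linear budget restrictions, the dynamic problem can be solved in polynomial time, whereas the static problem is NP-hard.

For total surplus and zero status quo returns, we find the worst-case ratio of the static to the dynamic optimum for every $\rho$. It is an explicit function $\kappa(\rho)$ that decreases from $1$ to $\ln2$, and it comes from a new sharp Grothendieck inequality for Green's operators. For average utility, the corresponding worst-case ratio over all $\rho<1$ is $2/\pi$. The same constants are the thresholds for approximating these static optima in polynomial time, in the case of $\kappa(\rho)$ under the Unique Games Conjecture. For arbitrary stochastic status quo returns, the largest possible gains are the factors $1+1/\kappa(\rho)$ and $1+\pi/2$. Finally, if actions are bounded in norm, the separation appears even with a single pooled budget: dynamic surplus maximization remains a convex program, while static targeting contains the maximum cut problem.
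\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 90C22, 68Q17
\item[Keywords:] graphon games, network games, targeted interventions, Grothendieck inequality, semidefinite programming, hardness of approximation
\end{description}

\section{Introduction}

In a targeted intervention problem, a central planner spends a limited budget on changing the incentives of the players in a network game, in order to raise welfare at equilibrium. Galeotti, Golub and Goyal \cite{GGG} solved the static linear-quadratic problem in terms of the principal components of the network. Parise and Ozdaglar \cite{PO} showed that interventions in large networks can be designed on a limiting graphon.

Neuman and Tuschmann \cite{NT} made the problem dynamic, so that actions and interventions become stochastic processes. This raises the question of what the planner gains from the additional freedom. In their linear-quadratic model, the optimal intervention rescales each principal component of the status quo returns by a deterministic constant (\cite{NT}, Theorems~4.5 and 4.11). In particular, a static environment calls for a static intervention.

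That conclusion rests on two features of the model: actions are unbounded, and the entire budget can be moved to any group of players. Both are restrictive. Funds are often assigned to regions or capped per recipient, and the general intervention results of \cite{NT} are themselves stated for bounded actions. Without these features the principal component formula is no longer available.

In this paper, we show that dynamic targeting is then both more valuable and computationally easier than static targeting, and that the two advantages are measured by the same constants. The starting point is the Hilbert space formulation of \cite{NT}. A static intervention assigns a number to each player, and a dynamic intervention assigns a vector. The dynamic problem is therefore exactly the semidefinite relaxation of the static one. Throughout, payoffs have no memory and the interaction strength is at most $\rho<1$. Our main contributions are as follows.

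\textbf{Optimal dynamic interventions.}
For linear-quadratic games on finite networks with convex budget rules, we prove that an optimal dynamic intervention exists and characterize it by one shadow price per player. For linear budget rules it can be computed in polynomial time (see Theorem~\ref{thm:dynamic}). The formula of \cite{GGG,NT} is the case of equal prices.

\textbf{The exact value of dynamic interventions.}
Suppose first that the status quo returns vanish, which also describes the limit of large budgets. We prove that on every network or graphon, and for every budget rule, static interventions retain at least the fraction
\[
\kappa(\rho)=\min_{0\le s\le1}\ (1-\rho s)\sum_{m=0}^\infty\rho^m\,\frac2\pi\arcsin(s^m)
\]
of the optimal total surplus. This constant is sharp for each $\rho$, and it tends to $\ln2$ as $\rho\uparrow1$. For average utility the sharp constant over all $\rho<1$ is $2/\pi$. We also obtain the sharp bounds for arbitrary stochastic status quo returns (see Theorem~\ref{thm:value}). The key step is a Grothendieck inequality for Green's operators (see Theorem~\ref{thm:green}). Its proof rounds the equilibrium actions instead of the intervention, and controls all of their odd tensor powers through a single parameter.

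\textbf{The complexity of static interventions.}
For vanishing status quo returns, rounding the dynamic optimum approximates the static optimum within the factors $\kappa(\rho)$ and $2/\pi$. We show that doing better is NP-hard. This is unconditional for average utility, and holds under the Unique Games Conjecture for total surplus (see Theorem~\ref{thm:hard}).

\textbf{Nonlinear costs and bounded actions.}
If players bear an additional cost that is any convex function of the norm of their action, and status quo returns vanish, static interventions retain at least $5/8$ of the optimal surplus (see Theorem~\ref{thm:nonlinear}). We then consider the pooled budget and the norm bound on actions from \cite{NT}. Here the large-budget problem is governed by the Goemans--Williamson relaxation of the maximum cut problem, which takes the place of the extreme eigenvector for strategic substitutes (see Theorem~\ref{thm:bounded}).

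Several of our tools are classical. The exactness of semidefinite relaxations under constraints in expectation is well known (see \cite{Luo}). The bound $2/\pi$ for positive semidefinite forms is due to Grothendieck \cite{Gro}, Rietz \cite{Rietz} and Nesterov \cite{Nes}. The closest earlier application is by Gaitonde, Kleinberg and Tardos (\cite{GKT}, Theorem~3.5), who used it to approximate a static problem with individual caps in opinion dynamics. Our lower bound for average utility is this classical inequality. What is new there is that equilibrium operators of nonnegative networks attain the worst case. Friedland and Lim \cite{FL} proved Grothendieck inequalities for diagonally dominant matrices, whereas ours concerns their inverses. The sharpness and hardness proofs for $\kappa(\rho)$ adapt constructions of Feige and Schechtman \cite{FS} and of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}. Interventions on the variances of shocks, with different costs or objectives, are studied in \cite{GGG,DCCF}.

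\paragraph{Organization of the paper.}
Section~\ref{sec:game} describes the game and the two welfare criteria. Section~\ref{sec:int} contains our results for linear-quadratic games, and Section~\ref{sec:nonlinear} those for nonlinear costs. The proofs are collected in Sections~\ref{sec:proofs} and \ref{sec:proofs-nonlinear}.

\section{The Underlying Game}\label{sec:game}

\subsection{Network Games and Graphon Games}

We normalize the time horizon to $[0,1]$ and fix a filtered probability space. Let $\A$ be the Hilbert space of real progressively measurable processes $\tilde a$ with $\|\tilde a\|_\A^2:=\E\int_0^1\tilde a_t^2\,dt<\infty$. It contains $L^2([0,1])$, and we identify $\R$ with the constant processes.

The players form a probability space $(X,\nu)$ and interact through a symmetric measurable function $W:X^2\to[0,1]$. In a \emph{network game}, $X=\{1,\dots,N\}$ carries the uniform measure and $W$ vanishes on the diagonal. In a \emph{graphon game}, $X=[0,1]$ carries the Lebesgue measure. Profiles of processes are elements of the Bochner space $\HH:=L^2(X;\A)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. We do not use the Fubini extension of \cite{NT}. For $\beta\in\R$, define
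\[
(Ka)^x:=\beta\int_XW(x,y)\,a^y\,\nu(dy).
\]
Actions are strategic complements if $\beta>0$ and strategic substitutes if $\beta<0$. For any real Hilbert space $E$, bounded operators on $L^2(X)$ act on $L^2(X;E)$ coordinatewise, with the same norm. We write $|\cdot|$ for the norm of $E$.

\begin{assumption}\label{ass:rho}
The interaction strength $\|K\|_{\mathrm{op}}$ is at most $\rho$, where $0<\rho<1$.
\end{assumption}

This is the contraction condition of \cite{NT}, and it is in force throughout. We write $R:=(I-K)^{-1}$. In a network game we regard $K$ as the matrix $\beta W/N$. Every symmetric matrix with nonpositive entries and zero diagonal arises in this way, with $\beta<0$.

Given standalone returns $\eta\in\HH$, player $x$ maximizes
\begin{equation}\label{eq:utility}
\tilde a\mapsto\ip{\tilde a}{\eta^x+(Ka)^x}_\A-\tfrac12\|\tilde a\|_\A^2-\psi(\|\tilde a\|_\A),
\end{equation}
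where $\psi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\psi(0)=0$. A Nash equilibrium is a profile $a\in\HH$ such that $a^x$ maximizes \eqref{eq:utility} for almost every $x$. The case $\psi=0$ is the linear-quadratic game of \cite{NT}, Section~4.

\subsection{Equilibrium and Welfare}

Let $\Psi(a):=\int_X\psi(\|a^x\|_\A)\,\nu(dx)$, and for $p\in\{1,2\}$ set
\[
\Phi_p(a,\eta):=\ip a\eta+\tfrac p2\ip a{Ka}-\tfrac12\|a\|^2-\Psi(a).
\]
Then $\Phi_2$ is the \emph{average utility} of the players. We call the potential $\Phi_1$ the \emph{total surplus}. If the players are firms facing inverse demand $\eta+Ka$, it is the sum of producer and consumer surplus.

\begin{lemma}\label{lem:NE}
For each $\eta\in\HH$ there is a unique Nash equilibrium $\bar a(\eta)$, and it maximizes $\Phi_1(\cdot,\eta)$. Define $J_p(\eta):=\Phi_p(\bar a(\eta),\eta)$. If $\psi=0$, then $\bar a(\eta)=R\eta$ and
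\begin{equation}\label{eq:J}
J_p(\eta)=\tfrac12\ip\eta{R^p\eta},\qquad p=1,2.
\end{equation}
\end{lemma}

The proof of Lemma~\ref{lem:NE} is given in Section~\ref{sec:proofs}.

\begin{remark}
For $\psi=0$, both criteria are instances of the planner's objective in \cite{NT}, which includes a pure externality $P(\tilde z,\tilde\eta)$ depending on the local aggregate $\tilde z$. One obtains $J_2$ from $P=0$, and $J_1$ from $P(\tilde z,\tilde\eta)=-\frac\beta2\ip{\tilde\eta+\beta\tilde z}{\tilde z}_\A$. The spectral results of \cite{GGG,NT} concern multiples of $J_2$.
\end{remark}

\section{Targeted Interventions}\label{sec:int}

\subsection{Dynamic and Static Interventions}

The planner changes the status quo returns $\theta\in\HH$ to $\theta+h$. The \emph{spending profile} of the intervention $h\in\HH$ is the function $\sigma(h)(x):=\|h^x\|_\A^2$.

\begin{definition}
A budget rule is a nonempty bounded set $\B$ of nonnegative functions in $L^1(X)$. An intervention $h$ is feasible if $\sigma(h)\in\B$. A profile is static if it belongs to $L^2(X;\R)\subset\HH$. We define
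\[
V_p^{\dyn}:=\sup_{h\text{ feasible}}J_p(\theta+h),\qquad
V_p^{\stat}:=\sup_{h\text{ feasible and static}}J_p(\theta+h),\qquad V_p^0:=J_p(\theta).
\]
\end{definition}

The \emph{pooled budget} of \cite{GGG,NT} is the rule $\int\sigma\,d\nu\le C_B$. We refer to the rule $\sigma\le1$ as \emph{equal individual budgets}. On a network, we call a rule \emph{linear} if $\B=\{\sigma\in\R_+^N:H\sigma\le\mathbf1\}$ for a nonnegative rational matrix $H$ without zero columns. This covers pooled, regional and individual budgets and their combinations.

For the rest of Section~\ref{sec:int}, we assume that $\psi=0$.

\subsection{Optimal Dynamic Interventions}

In a network game, write $\theta=\Theta\zeta$, where $\zeta=(\zeta_1,\dots,\zeta_m)$ is an orthonormal family in $\A$ and $\Theta\in\R^{N\times m}$.

\begin{theorem}\label{thm:dynamic}
Consider a network game, and let $\B\subset\R^N_+$ be compact and convex with nonempty interior. Let $p\in\{1,2\}$ and $Q:=R^p$.
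\begin{itemize}
\item[(i)] An optimal dynamic intervention exists, and
\begin{equation}\label{eq:SDP}
2N\,V_p^{\dyn}=\max\Big\{\tr\big(Q(\Theta\Theta^\top+2\Theta Y^\top+Z)\big):\ Z\succeq YY^\top,\ \diag Z\in\B\Big\}.
\end{equation}
For $\theta=0$ it can be chosen deterministic and constant on each of $N$ equal periods.
\item[(ii)] A feasible $h$ is optimal if and only if there is a diagonal matrix $D\succeq Q$ such that $(D-Q)h=Q\theta$ and $\sigma(h)$ maximizes $\sum_iD_{ii}\sigma_i$ over $\sigma\in\B$.
\item[(iii)] If $\B$ is linear and $K,\Theta$ are rational, then \eqref{eq:SDP} can be solved up to an error $\eps$ in time polynomial in the input size and $\log(1/\eps)$.
\end{itemize}
\end{theorem}

The proof of Theorem~\ref{thm:dynamic} is given in Section~\ref{sec:proofs}. For a pooled budget, (ii) holds with $D=\mu I$. This gives $h=(\mu I-Q)^{-1}Q\theta$ whenever the inverse exists, which is the formula in \cite{NT}, Theorem~4.5.

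\begin{example}
Consider a triangle with strategic substitutes, interaction strength $\rho$, equal individual budgets and $\theta=0$. The intervention $h^i_t=\sqrt2\cos(2\pi(t+i/3))$ rotates within the top eigenspace of $R$ and yields $2V_p^{\dyn}=(1-\rho/2)^{-p}$. Thus a dynamic planner loses nothing by being unable to pool the budget. The best static intervention is $(1,1,-1)$, and it yields only $2V_p^{\stat}=\frac89(1-\rho/2)^{-p}+\frac19(1+\rho)^{-p}$.
\end{example}

\subsection{The Value of Dynamic Interventions}

Write $\frac2\pi\arcsin s=\sum_{k\text{ odd}}w_ks^k$. The weights $w_k$ are positive and sum to one, and $w_1=2/\pi$. Define
\begin{equation}\label{eq:kappa}
\kappa(\rho,s):=\sum_{k\text{ odd}}w_k\frac{1-\rho s}{1-\rho s^k}=(1-\rho s)\sum_{m=0}^\infty\rho^m\frac2\pi\arcsin(s^m),\qquad
\kappa(\rho):=\min_{0\le s\le1}\kappa(\rho,s).
\end{equation}

\begin{lemma}\label{lem:kappa}
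The function $\kappa$ is decreasing on $(0,1)$, with $\kappa(0+)=1$ and $\kappa(1-)=\ln2$.
\end{lemma}

Set $\kappa_1:=\kappa(\rho)$ and $\kappa_2:=2/\pi$. The following theorem is our main result.

\begin{theorem}\label{thm:value}
Consider a network or graphon game with any budget rule, and let $p\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $\theta=0$, then $V_p^{\stat}\ge\kappa_pV_p^{\dyn}$.
\item[(ii)] For every $\theta\in\HH$,
\[
\sqrt{V_p^{\dyn}}\le\sqrt{V_p^0}+\sqrt{\frac{V_p^{\stat}-V_p^0}{\kappa_p}},\qquad\text{and hence}\qquad
V_p^{\dyn}\le\Big(1+\frac1{\kappa_p}\Big)V_p^{\stat}.
\]
\item[(iii)] In each of these inequalities, $\kappa_1$ is the best possible constant for every $\rho\in(0,1)$, and $\kappa_2$ is the best constant that is valid for all $\rho<1$. This is already the case for network games with strategic substitutes and equal individual budgets.
\end{itemize}
\end{theorem}

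\begin{remark}\label{rem:flow}
The examples in (iii) remain extremal if the static planner may use every process with $|h^x_t|\le1$, that is, may solve a new static problem at each time and in each state. The gain therefore comes from moving each player's budget across times or states. If $\theta=0$ and $\beta\ge0$, there is no gain, because $R$ preserves positivity. We do not determine the best constant for $p=2$ at a fixed $\rho$.
\end{remark}

For $p=1$, Theorem~\ref{thm:value} rests on the following inequality, which allows kernels of both signs.

\begin{theorem}[Grothendieck inequality for Green's operators]\label{thm:green}
Let $K$ be an integral operator on $L^2(X)$ with a bounded symmetric kernel $K(x,y)$. Suppose that the operator with kernel $|K(x,y)|$ has norm at most $\rho\in(0,1)$, and let $R=(I-K)^{-1}$. Then, for every Hilbert space $E$ and every $h\in L^2(X;E)$, there is a real function $h'$ with $|h'|=|h|$ almost everywhere and
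\[
\ip{h'}{Rh'}\ge\kappa(\rho)\,\ip h{Rh}.
\]
\end{theorem}

The proofs of Lemma~\ref{lem:kappa} and Theorems~\ref{thm:value} and \ref{thm:green} are given in Section~\ref{sec:proofs}.

\begin{remark}
Let $L$ be a symmetric, strictly diagonally dominant matrix with positive diagonal part $\Delta$. Then $L=\Delta^{1/2}(I-K)\Delta^{1/2}$ with $K$ as in Theorem~\ref{thm:green}, and therefore
\[
\max_{\epsilon_i=\pm1}\sum_{i,j}(L^{-1})_{ij}\epsilon_i\epsilon_j\ \ge\ \ln2\cdot\max_{|v_i|=1}\sum_{i,j}(L^{-1})_{ij}\ip{v_i}{v_j}_E.
\]
The constant $\ln2\approx0.693$ exceeds the value $2/\pi\approx0.637$, which is optimal for general positive definite matrices.
\end{remark}

\subsection{Complexity Results for Static Interventions}

An instance of Unique Games consists of a biregular bipartite graph with vertex classes $\mathsf U,\mathsf V$ and a permutation $\pi_e$ of $\{1,\dots,n\}$ for each edge $e$. Its value is the largest fraction of edges $e=(u,v)$ with $\pi_e(\ell(u))=\ell(v)$, over all labelings $\ell$ of the vertices. The Unique Games Conjecture \cite{Khot,KR} asserts that for every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof has been announced in \cite{OpenAI}. We keep the conjecture as a hypothesis.

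\begin{theorem}\label{thm:hard}
Consider network games with rational data and $\theta=0$, and let $\eps>0$.
\begin{itemize}
\item[(i)] For linear budget rules, a randomized polynomial-time algorithm finds a feasible static intervention with expected welfare at least $\kappa_pV_p^{\dyn}-\eps\ge\kappa_pV_p^{\stat}-\eps$.
\item[(ii)] For games with interaction strength less than $1$, it is NP-hard to approximate $V_2^{\stat}$ within the factor $2/\pi+\eps$.
\item[(iii)] Assume the Unique Games Conjecture and fix $\rho\in(0,1)$. For games with interaction strength at most $\rho$, it is NP-hard to approximate $V_1^{\stat}$ within the factor $\kappa(\rho)+\eps$.
\end{itemize}
Statements (ii) and (iii) hold already for strategic substitutes and equal individual budgets.
\end{theorem}

The proof of Theorem~\ref{thm:hard} is given in Section~\ref{sec:proofs}.

\section{The Nonlinear Case}\label{sec:nonlinear}

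We now allow a general cost $\psi$ in \eqref{eq:utility}. The equilibrium is then a nonlinear function of the intervention, and \eqref{eq:J} is no longer available.

\begin{theorem}\label{thm:nonlinear}
The following statements hold for total surplus.
\begin{itemize}
\item[(i)] For every network or graphon game with $\theta=0$, every $\psi$ and every budget rule, we have $V_1^{\stat}\ge\frac58V_1^{\dyn}$.
\item[(ii)] Consider a network game with a compact convex budget rule, and suppose that $r\mapsto\psi(\sqrt r)$ is convex. Then an optimal dynamic intervention exists, and $NV_1^{\dyn}$ is the value of the concave maximization problem
\begin{equation}\label{eq:concave}
\max_{Z\succeq YY^\top,\ \sigma\in\B}\ \tr(\Theta Y^\top)-\tfrac12\tr\big((I-K)Z\big)+\sum_{i=1}^N\Big(\sqrt{\sigma_iZ_{ii}}-\psi\big(\sqrt{Z_{ii}}\big)\Big).
\end{equation}
\end{itemize}
\end{theorem}

We do not claim that $5/8$ is optimal. By Theorem~\ref{thm:value}, the best constant is at most $\ln2$.

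Part (ii) applies to \emph{bounded actions}, where $\psi=0$ on $[0,M]$ and $\psi=\infty$ otherwise, for some $M>0$. The action set is then the ball $\A_M$ from Assumption~2.13 in \cite{NT}. With a pooled budget and $p=2$, the planner's problem is problem (3.1) or (3.2) of that paper. To describe it for large budgets, define
\[
\Gamma_p(u):=M\ip\theta u+\tfrac p2M^2\ip u{Ku}.
\]
Let $\Gamma_p^{\dyn}$ be the supremum of $\Gamma_p$ over all $u\in\HH$ with $\|u^x\|_\A=1$ almost everywhere, and let $\Gamma_p^{\stat}$ be the supremum over measurable $u:X\to\{-1,1\}$.

\begin{theorem}\label{thm:bounded}
Consider a network or graphon game with bounded actions and a pooled budget $C_B\ge4\Lambda^2$, where $\Lambda:=\|\theta\|+2M$. Then, for $p\in\{1,2\}$,
\begin{equation}\label{eq:large}
\Big|V_p^{\dyn}-\Big(M\sqrt{C_B}-\frac{M^2}2+\Gamma_p^{\dyn}\Big)\Big|\le\frac{M\Lambda^2}{\sqrt{C_B}}.
\end{equation}
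If $\theta$ is static, the same bound holds for $V_p^{\stat}$ and $\Gamma_p^{\stat}$. For every fixed $\rho$, it is NP-hard to compute $V_p^{\stat}$ in such network games up to an inverse polynomial error.
\end{theorem}

The proofs of Theorems~\ref{thm:nonlinear} and \ref{thm:bounded} are given in Section~\ref{sec:proofs-nonlinear}.

\begin{remark}
In a network game with $\theta=0$ and $\beta<0$, $\Gamma_p^{\stat}$ is an affine function of the maximum cut of $W$. Moreover, $\Gamma_p^{\dyn}$ is the same function of the semidefinite bound of Goemans and Williamson \cite{GW}. The proof shows that a nearly optimal intervention is $\sqrt{C_B}\,u+\mathcal O(1)$, where $u$ consists of the Goemans--Williamson vectors read as functions of time. For bounded actions, this replaces the simple interventions of \cite{GGG} and of Proposition~4.16 in \cite{NT}.
\end{remark}

\section{Proofs of the Results in Sections~\ref{sec:game} and \ref{sec:int}}\label{sec:proofs}

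\subsection{Equilibrium and Optimal Dynamic Interventions}

\begin{proof}[Proof of Lemma~\ref{lem:NE}]
The maximizer of \eqref{eq:utility} is the image of $\eta^x+(Ka)^x$ under the proximal map of the convex function $\psi(\|\cdot\|_\A)$. This map is $1$-Lipschitz and fixes $0$. Hence the best-response map is a $\rho$-contraction of $\HH$, with a unique fixed point $\bar a$. Integrating the players' first-order conditions gives
\[
\Psi(a)\ge\Psi(\bar a)+\ip{\eta+K\bar a-\bar a}{a-\bar a},\qquad a\in\HH.
\]
This is the optimality condition for the concave functional $\Phi_1(\cdot,\eta)$. For $\psi=0$ we have $\bar a=\eta+K\bar a$, so that $J_1=\frac12\ip\eta{\bar a}$ and $J_2=\frac12\|\bar a\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
(i) For $h\in\A^N$, let $Y_{ij}=\ip{h^i}{\zeta_j}_\A$ and $Z_{ij}=\ip{h^i}{h^j}_\A$. Then $Z-YY^\top$ is the Gram matrix of $h-Y\zeta$, we have $\sigma(h)=\diag Z$, and $2NJ_p(\theta+h)$ is the objective in \eqref{eq:SDP}. Conversely, let $Z\succeq YY^\top$. Choose orthonormal functions $\zeta'_1,\dots,\zeta'_N\in L^2([0,1])$ that are orthogonal to all $\zeta_j$. Then
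\[
h=Y\zeta+(Z-YY^\top)^{1/2}\zeta'
\]
produces the pair $(Y,Z)$. The feasible set in \eqref{eq:SDP} is compact, so the maximum is attained. For $\theta=0$, take $m=0$ and let the $\zeta_j'$ be normalized indicators of $N$ equal periods.

(ii) For $d\in\R^N$, let $D$ be the diagonal matrix with entries $d_i$, and consider the quadratic functional $\mathcal L(h):=2NJ_p(\theta+h)-d\cdot\sigma(h)$. A profile $h$ maximizes $\mathcal L$ on $\A^N$ if and only if $D\succeq Q$ and $(D-Q)h=Q\theta$. If in addition $\sigma(h)$ maximizes $d\cdot\sigma$ on $\B$, then $h$ is optimal.

Conversely, let $h$ be optimal and set $v^*:=2NV_p^{\dyn}$. By the parametrization in (i), the set
\[
\mathcal C:=\{(\sigma(h'),v):\ h'\in\A^N,\ v\le2NJ_p(\theta+h')\}
\]
is convex. It is disjoint from $\B\times(v^*,\infty)$. Hence there is $(d,\alpha)\neq0$, with $\alpha\ge0$, such that
\[
\alpha v-d\cdot\sigma\le\alpha v^*-d\cdot\sigma'\qquad\text{for all }(\sigma,v)\in\mathcal C,\ \sigma'\in\B.
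\]
Both $\sigma$ and $\sigma'$ can range over the interior of $\B$, so $\alpha=0$ would force $d=0$. We may thus take $\alpha=1$. The choice $\sigma'=\sigma(h)$ shows that $h$ maximizes $\mathcal L$. The choice $(\sigma,v)=(\sigma(h),v^*)$ shows that $\sigma(h)$ maximizes $d\cdot\sigma'$ on $\B$.

(iii) The constraint $Z\succeq YY^\top$ is equivalent to $\left(\begin{smallmatrix}I&Y^\top\\Y&Z\end{smallmatrix}\right)\succeq0$. The feasible set contains a ball around $(Y,Z)=(0,cI)$ for a small $c>0$ and is contained in a larger ball. The number $c$ and both radii have polynomial bit size. The ellipsoid method \cite{GLS} therefore applies.
\end{proof}

\subsection{The Grothendieck Inequality}

We will use the elementary bound
\begin{equation}\label{eq:k}
1-\rho s^k\le1-(\rho s)^k\le k(1-\rho s),\qquad s\in[0,1],\ k\ge1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
For $0<s<1$ and $k\ge3$, the fraction in \eqref{eq:kappa} is strictly decreasing in $\rho$ and lies in $[1-\rho,1)$. In all other cases it equals $1$. Hence the minimum is attained at some $s\in(0,1)$, the function $\kappa$ is decreasing, and $\kappa(0+)=1$. By \eqref{eq:k},
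\[
\kappa(\rho)\ge\sum_{k\text{ odd}}\frac{w_k}k=\frac2\pi\int_0^1\frac{\arcsin s}s\,ds=\ln2.
\]
On the other hand, $\kappa(1-)\le\sum_kw_k(1-s)/(1-s^k)$ for each $s<1$. The right-hand side tends to $\ln2$ as $s\uparrow1$, by dominated convergence.
\end{proof}

Let $K$ be as in Theorem~\ref{thm:green}. For a Hilbert space valued profile $a$, define its energy by $\En(a):=\ip a{(I-K)a}$. Since $I-K$ is positive definite, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\ip fa^2\le\ip f{Rf}\,\En(a).
\end{equation}
The \emph{polar form} of $a$ is $a=ru$, where $r=|a|$ and $|u|=1$. On $\{r=0\}$ we let $u$ be a fixed unit vector. The point of the next lemma is that one value of $s$ serves for all $k$.

\begin{lemma}\label{lem:tensor}
Let $a=ru\in L^2(X;E)$ be in polar form. There is an $s\in[0,1]$ such that
\[
\En(ru^{\otimes k})\le\frac{1-\rho s^k}{1-\rho s}\,\En(a)\le k\,\En(a)\qquad\text{for all odd }k.
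\]
\end{lemma}

\begin{proof}
We may assume that $a\ne0$. By the assumption on $K$, the measure
\[
\frac{|K(x,y)|\,r(x)r(y)}{\rho\,\|r\|^2}\,\nu(dx)\nu(dy)
\]
has mass at most one. Take its image under $(x,y)\mapsto\sgn(K(x,y))\ip{u^x}{u^y}_E$ and put the missing mass at $0$. This defines the law of a random variable $\tau\in[-1,1]$, and
\[
\En(ru^{\otimes k})=\|r\|^2\big(1-\rho\,\E[\tau^k]\big)\qquad\text{for all odd }k.
\]
Let $s:=\E[\tau^+]$ and $q:=\E[\tau^-]$. Jensen's inequality gives $\E[(\tau^+)^k]\ge s^k$, and clearly $\E[(\tau^-)^k]\le q$. Thus $\E[\tau^k]\ge s^k-q$, with equality for $k=1$. It follows that
\[
\frac{\En(ru^{\otimes k})}{\En(a)}\le\frac{1-\rho s^k+\rho q}{1-\rho s+\rho q}\le\frac{1-\rho s^k}{1-\rho s},
\]
where the last step uses $s^k\le s$ and $q\ge0$. The second claimed inequality is \eqref{eq:k}.
\end{proof}

Next we recall Gaussian rounding. A strongly measurable field $u$ of unit vectors takes its values in a separable subspace of $E$. On an auxiliary probability space there is therefore a jointly measurable centered Gaussian field $(\xi^x)_{x\in X}$ with covariance $\ip{u^x}{u^y}_E$. We call it the Gaussian field of $u$.

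\begin{lemma}\label{lem:hermite}
Let $F$ be an odd function that is square integrable for the standard Gaussian measure, with coefficients $F_k$ in the orthonormal Hermite basis. For every $f\in L^2(X)$ and every bounded operator $Q$ on $L^2(X)$,
\[
\E\big[\ip{fF(\xi)}{Q\,fF(\xi)}\big]=\sum_{k\text{ odd}}F_k^2\,\ip{fu^{\otimes k}}{Q\,fu^{\otimes k}}.
\]
For $F=\sgn$ we have $F_k^2=w_k$.
\end{lemma}

\begin{proof}
We have $\E[F(\xi^x)F(\xi^y)]=\sum_kF_k^2\ip{u^x}{u^y}_E^k$. Hence $F(\xi^x)\mapsto\bigoplus_kF_k(u^x)^{\otimes k}$ extends to a linear isometry between the closed spans. An isometry of the target spaces commutes with $Q$, which proves the formula. For $F=\sgn$ the covariance equals $\frac2\pi\arcsin\ip{u^x}{u^y}_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:green}]
Let $h\neq0$ and $b:=|h|$. Write $a:=Rh$ in polar form $a=ru$, let $\xi$ be the Gaussian field of $u$, and define
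\begin{equation}\label{eq:round}
h':=b\,\sgn(\xi).
\end{equation}
For every odd $k$,
\[
\ip{bu^{\otimes k}}{ru^{\otimes k}}=\int_Xbr\,d\nu\ge\ip ha=\En(a)=\ip h{Rh}.
\]
With $s$ from Lemma~\ref{lem:tensor}, inequality \eqref{eq:CS} therefore yields
\[
\ip{bu^{\otimes k}}{R\,bu^{\otimes k}}\ge\frac{\En(a)^2}{\En(ru^{\otimes k})}\ge\frac{1-\rho s}{1-\rho s^k}\,\ip h{Rh}.
\]
Multiplying by $w_k$, summing, and applying Lemma~\ref{lem:hermite}, we get $\E[\ip{h'}{Rh'}]\ge\kappa(\rho,s)\ip h{Rh}$. Since $|h'|=b$ almost everywhere with probability one, some realization of $h'$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(i) and (ii)]
Let $h$ be feasible. We claim that there is a static $h'$ with $\sigma(h')=\sigma(h)$ and $J_p(h')\ge\kappa_pJ_p(h)$. For $p=1$ this is Theorem~\ref{thm:green}. For $p=2$ we follow \cite{Rietz,Nes}. Write $h=bu$ in polar form and define $h'$ by \eqref{eq:round}, with the Gaussian field of this $u$. In Lemma~\ref{lem:hermite} with $Q=R^2$ all terms are nonnegative, and the first one equals $\frac2\pi\ip h{R^2h}$. This proves the claim, and (i) follows.

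For (ii), replace $h'$ by $-h'$ if necessary, so that $\ip\theta{R^ph'}\ge0$. Then
\[
V_p^{\stat}\ge J_p(\theta+h')\ge V_p^0+\kappa_pJ_p(h).
\]
The triangle inequality for the norm $\sqrt{J_p}$ now gives the first inequality. The second follows from it by the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\subsection{Extremal Networks}

The following lemma is used both for the sharpness of $\kappa(\rho)$ and for the hardness result.

\begin{lemma}\label{lem:odd}
Let $P$ be a positive semidefinite contraction on the $L^2$ space of a probability measure. Let $S$ be composition with a measure-preserving involution, and suppose that $SP=PS$. Set $K:=-\rho SP$. Then every real function $h$ with $|h|\le1$ satisfies
\[
\ip h{(I-K)^{-1}h}\le1+\sum_{m=1}^\infty\rho^m\ip f{P^mf},\qquad\text{where }f:=\tfrac12(h-Sh).
\]
\end{lemma}

\begin{proof}
The operator $(I-K)^{-1}$ acts on even functions as $(I+\rho P)^{-1}\preceq I$, and on odd functions as $\sum_{m\ge0}\rho^mP^m$. These subspaces are orthogonal, and $\|h-f\|^2+\|f\|^2\le1$.
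\end{proof}

For average utility, we show that an arbitrary matrix can be embedded in a network game. For $A\in\R^{m\times n}$ and a Hilbert space $E$, let
\[
\opt_E(A):=\max\{\|Av\|_2:\ v\in E^n,\ |v_i|\le1\text{ for all }i\},
\]
where $\|\cdot\|_2$ is the unnormalized $\ell^2$ norm.

\begin{lemma}\label{lem:hubs}
Let $\sum_{j,i}|A_{ji}|=1$ and let $q\ge2$ be an integer. There is an explicit network game with $N=2(m+nq^6)$ players, strategic substitutes and interaction strength less than one, with the following property. For $\theta=0$ and equal individual budgets,
\[
q^{-4}\sqrt{NV_2^{\stat}}=\opt_\R(A)+\mathcal O\Big(\frac{\sqrt{m+n}}q\Big),\qquad
q^{-4}\sqrt{NV_2^{\dyn}}=\opt_\A(A)+\mathcal O\Big(\frac{\sqrt{m+n}}q\Big),
\]
with absolute implied constants. Moreover, $\opt_\R(A)\ge1/(mn)$.
\end{lemma}

\begin{proof}
The last claim follows by taking for $v$ a suitable coordinate vector.

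We first build a signed network with $m$ hubs and $nq^6$ leaves $(i,l)$, where $1\le l\le q^6$. Let $B_{j,(i,l)}:=q^{-5}A_{ji}$ and
\[
G:=\begin{pmatrix}(1-q^{-3})I&B\\B^\top&0\end{pmatrix}.
\]
Denote entrywise absolute values by $|B|$ and $|G|$. Both $B$ and $|B|$ have operator norm at most $q^{-2}$. Since $q^{-3}I-|B||B|^\top\succ0$, taking a Schur complement shows that $I-|G|\succ0$. Hence $\||G|\|_{\mathrm{op}}<1$ by the Perron--Frobenius theorem. We also have $I+|G|\succeq\frac12I$.

Let $f=(f_H,f_L)$ have entries in the unit ball of $E$, and let $\bar f_i$ be the average of $f_{(i,l)}$ over $l$. Then $Bf_L=qA\bar f$, and $y=(I-G)^{-1}f$ is given by
\[
y_H=q^3(I-q^3BB^\top)^{-1}(f_H+qA\bar f),\qquad y_L=f_L+B^\top y_H.
\]
Here $\|q^3BB^\top\|_{\mathrm{op}}\le1/q$, $\|f_H\|_2\le\sqrt m$, $\|A\bar f\|_2\le\sqrt n$ and $\|f_L\|_2\le q^3\sqrt n$. Consequently,
\begin{equation}\label{eq:hub}
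q^{-4}\|(I-G)^{-1}f\|_2=\|A\bar f\|_2+\mathcal O\big(\sqrt{m+n}/q\big).
\end{equation}

To remove the signs, let $G^\pm$ be the entrywise positive and negative parts of $G$, and set
\[
K:=-\begin{pmatrix}G^-&G^+\\G^+&G^-\end{pmatrix}.
\]
This matrix is symmetric, with nonpositive entries and zero diagonal. It acts as $G$ on vectors $(f,-f)$ and as $-|G|$ on vectors $(e,e)$, so $\|K\|_{\mathrm{op}}<1$. Every feasible intervention has the form $h=(e+f,e-f)$, where $e$ and $f$ have entries in the unit ball, and
\[
NJ_2(h)=\|(I-G)^{-1}f\|_2^2+\|(I+|G|)^{-1}e\|_2^2.
\]
The last norm is at most $2\sqrt{m+nq^6}$. Every $\bar f$ with entries in the unit ball occurs with $e=0$. The lemma now follows from \eqref{eq:hub} with $E=\R$ and $E=\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(iii)]
We use equal individual budgets throughout.

\emph{Step 1: $p=1$ and $\theta=0$.} Let $s\in(0,1)$ attain the minimum in \eqref{eq:kappa}. Equip $\R^n$ with the standard Gaussian measure. Let $T_sf(x):=\E[f(sx+\sqrt{1-s^2}\,g)]$, where $g$ is a standard Gaussian vector, and let $Sf(x):=f(-x)$. The operator $K:=-\rho ST_s$ is Hilbert--Schmidt and has a symmetric nonpositive kernel. Let $R:=(I-K)^{-1}$.

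Borell's theorem \cite{Borell} states that $\ip f{T_cf}\le\frac2\pi\arcsin c$ for all $c\in[0,1]$ and all $f:\R^n\to[-1,1]$ with mean zero. Since $T_s^m=T_{s^m}$, Lemma~\ref{lem:odd} gives
\begin{equation}\label{eq:gap1}
\ip h{Rh}\le\frac{\kappa(\rho)}{1-\rho s}\qquad\text{for all }h:\R^n\to[-1,1].
\end{equation}
Now let $v(x):=x/|x|$ and $a(x):=x$. Then $Ka=\rho sa$, so \eqref{eq:CS} gives
\begin{equation}\label{eq:gap2}
\ip v{Rv}\ge\frac{(\E|g|)^2}{n(1-\rho s)}\longrightarrow\frac1{1-\rho s}\qquad\text{as }n\to\infty.
\end{equation}

It remains to pass to finite networks, for fixed $n$. Take nested partitions of $\R^n$ into $N$ cells of equal measure that generate the Borel $\sigma$-algebra, and let $\Pi_N$ be the conditional expectations. Let $K_N$ be obtained from $\Pi_NK\Pi_N$ by setting the kernel to zero on the diagonal cells. These cells have total measure $1/N$, so $K_N\to K$ in Hilbert--Schmidt norm. On functions that are constant on cells, $K_N$ is a symmetric nonpositive matrix with zero diagonal and absolute row sums at most $\rho$. It thus defines a network game satisfying Assumption~\ref{ass:rho}.

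We have $(I-K_N)^{-1}\to R$ in operator norm, $\Pi_Nv\to v$ in $L^2$, and $|\Pi_Nv|\le1$. Embedding $\R^n$ isometrically in $\A$ makes $\Pi_Nv$ a feasible intervention. By \eqref{eq:gap1} and \eqref{eq:gap2}, the ratio $V_1^{\stat}/V_1^{\dyn}$ comes arbitrarily close to $\kappa(\rho)$.

\emph{Step 2: $p=2$ and $\theta=0$.} The infimum of $\opt_\R(A)^2/\opt_{\ell^2}(A)^2$ over all nonzero matrices equals $2/\pi$ (see \cite{Gro,AN}). Apply Lemma~\ref{lem:hubs} to a nearly extremal matrix and let $q\to\infty$.

\emph{Step 3: general $\theta$.} Take a network from Step 1 or 2 whose dynamic and static values for $\theta=0$ are $V$ and $V'\le(\kappa_p+\eps)V$. Let $v$ be an optimal dynamic intervention. Only its Gram matrix matters, so we may choose it supported in the time interval $[0,\delta]$. Set $\theta:=\kappa_pv$. Then $V_p^{\dyn}\ge(1+\kappa_p)^2V$.

If $|h^x_t|\le1$ almost everywhere, then $J_p(h)\le V'$ and $J_p(h\mathbf1_{[0,\delta]})\le\delta V'$. Hence
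\[
J_p(\theta+h)\le\kappa_p^2V+V'+2\kappa_p\sqrt{\delta VV'}.
\]
As $\eps,\delta\to0$, the ratio $V_p^{\dyn}/V_p^{\stat}$ approaches $(1+\kappa_p)^2/(\kappa_p^2+\kappa_p)=1+1/\kappa_p$. Thus the second inequality in (ii) is sharp, and so is the first, which implies it. The argument also covers the larger class of interventions in Remark~\ref{rem:flow}.
\end{proof}

\subsection{Complexity of Static Interventions}

We now write $T_s$ for the noise operator on $\{-1,1\}^n$, which multiplies the Fourier coefficient $\hat g(\alpha)$ by $s^{|\alpha|}$. Let $\Inf_i^{\le d}(g):=\sum_{\alpha\ni i,\,|\alpha|\le d}\hat g(\alpha)^2$. We use the Majority Is Stablest theorem in the following form (see \cite{MOO}, Theorem~4.4, and \cite{KKMO}).

\begin{lemma}\label{lem:MIS}
For $c\in[0,1)$ and $\gamma>0$ there are $d\in\mathbb N$ and $\tau>0$ with the following property. If $g:\{-1,1\}^n\to[-1,1]$ has mean zero and $\Inf_i^{\le d}(g)\le\tau$ for all $i$, then $\ip g{T_cg}\le\frac2\pi\arcsin c+\gamma$.
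\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Solve \eqref{eq:SDP} by Theorem~\ref{thm:dynamic}(iii), and apply the rounding \eqref{eq:round} as in the proof of Theorem~\ref{thm:value}(i). The bounds proved there hold in expectation.

(ii) Bri\"et, Regev and Saket (\cite{BRS}, Theorem~1.3) proved that it is NP-hard to approximate the $\ell^2\to\ell^1$ norm of a real matrix within any constant factor greater than $\sqrt{2/\pi}$. By duality, $\opt_\R(A)$ is this norm of $A^\top$. Lemma~\ref{lem:hubs}, with $q$ a sufficiently large polynomial in $m$ and $n$, gives a polynomial-time reduction with arbitrarily small relative error. Squaring proves the claim.

(iii) By the continuity of $\kappa(\cdot,\cdot)$ we may decrease $\rho$ slightly, so it suffices to prove hardness for every factor greater than $\kappa(\rho,s)$, where $\rho,s\in(0,1)$ are rational. Fix $\gamma>0$. Choose $m_0$ with $\sum_{m>m_0}\rho^m\le\gamma$. Choose $d$ and $\tau$ such that Lemma~\ref{lem:MIS} holds for $c=s,s^2,\dots,s^{m_0}$, and let $\delta:=\min\{\gamma,\gamma\tau^2/(4d)\}$.

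Consider a Unique Games instance for this $\delta$. Adding to each label a second coordinate, on which all $\pi_e$ act trivially, does not change the value. We may therefore assume that $((1+s)/2)^n\le\gamma$.

\emph{The network.} The players are the pairs $(v,x)\in\mathsf V\times\{-1,1\}^n$. For an edge $e$, define $x^e$ by $(x^e)_{\pi_e(i)}=x_i$. For $u\in\mathsf U$, let $(Af)(u,x)$ be the average of $f(v,x^e)$ over the edges $e=(u,v)$ at $u$. By biregularity, $A$ is a contraction for the uniform probability measures, and $A^*A$ is doubly stochastic. Moreover, $A$ intertwines $T_s$ and the reflection $S:x\mapsto-x$ on the two sides. Put
\[
P:=T_sA^*A,\qquad K:=-\rho SP,\qquad R:=(I-K)^{-1}.
\]
Then $P$ is positive semidefinite and doubly stochastic. The entries of $P$ are bounded by the largest entry of $T_s$, which is at most $\gamma$. Deleting the diagonal of $K$ thus gives a network game of polynomial size that satisfies Assumption~\ref{ass:rho}, and changes $R$ by at most $\gamma/(1-\rho)^2$ in norm. It therefore suffices to estimate $\max_{|h|\le1}\ip h{Rh}$.

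\emph{Instances of value at least $1-\delta$.} Let $\ell$ be an optimal labeling and $h(v,x):=x_{\ell(v)}$. The inner product of $Ah$ with the function $(u,x)\mapsto x_{\ell(u)}$ is the fraction of satisfied edges. Hence $\ip h{Kh}=\rho s\|Ah\|^2\ge\rho s(1-\delta)^2$, and \eqref{eq:CS} gives
\begin{equation}\label{eq:yes}
\ip h{Rh}\ge\frac1{1-\rho s(1-\delta)^2}.
\end{equation}

\emph{Instances of value at most $\delta$.} Let $|h|\le1$, let $f$ be its odd part, and write $f_v:=f(v,\cdot)$ and $g_u:=(Af)(u,\cdot)$. These functions are odd and bounded by one. Call $u$ exceptional if $\Inf_i^{\le d}(g_u)>\tau$ for some $i$, and label it with such an $i$. By the convexity of influences, at least a fraction $\tau/2$ of the edges $e=(u,v)$ at an exceptional $u$ satisfy $\Inf^{\le d}_{\pi_e(i)}(f_v)\ge\tau/2$.

Each $f_v$ has at most $2d/\tau$ coordinates $j$ with $\Inf_j^{\le d}(f_v)\ge\tau/2$. Label $v$ with one of them at random, and label all remaining vertices arbitrarily. If a fraction $\alpha$ of $\mathsf U$ is exceptional, this labeling satisfies in expectation at least a fraction $\alpha\tau^2/(4d)$ of the edges. Hence $\alpha\le\gamma$.

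Since $(A^*A)^m\preceq A^*A$ and $A^*A$ commutes with $T_s$, Lemma~\ref{lem:MIS} gives, for $1\le m\le m_0$,
\[
\ip f{P^mf}\le\frac1{|\mathsf U|}\sum_{u\in\mathsf U}\ip{g_u}{T_{s^m}g_u}\le\frac2\pi\arcsin(s^m)+2\gamma.
\]
By Lemma~\ref{lem:odd},
\begin{equation}\label{eq:no}
\ip h{Rh}\le\frac{\kappa(\rho,s)}{1-\rho s}+\frac{3\gamma}{1-\rho}.
\end{equation}
As $\gamma\to0$, the ratio of the bounds in \eqref{eq:no} and \eqref{eq:yes} tends to $\kappa(\rho,s)$. This completes the proof.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:nonlinear}}\label{sec:proofs-nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
(i) We round the actions with a bounded smooth function, in the spirit of \cite{FeL}. Let $g$ be a standard Gaussian variable with distribution function $\mathcal N$, and set $F(z):=2\mathcal N(3z/2)-1$. Then $F$ is odd, $|F|\le1$, and direct computation gives
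\[
c_0:=\E|F(g)|=\frac2\pi\arctan\frac32>\frac58,\qquad
\sum_kkF_k^2=\E[F'(g)^2]=\frac2\pi\cdot\frac{9/4}{\sqrt{11/2}}<\frac58.
\]
Let $h$ be feasible and $b:=|h|$. Write the equilibrium $a=\bar a(h)$ in polar form $a=ru$, and let $\xi$ be the Gaussian field of $u$. Define the static profiles $h':=b\,\sgn(\xi)$ and $a':=rF(\xi)$. Then
\[
\E[\ip{a'}{h'}]=c_0\int_Xbr\,d\nu\ge c_0\ip ah.
\]
Since $\psi$ is convex with $\psi(0)=0$ and $|F|\le1$, we have $\E[\Psi(a')]\le c_0\Psi(a)$. By Lemmas~\ref{lem:hermite} and \ref{lem:tensor},
\[
\E[\En(a')]=\sum_kF_k^2\,\En(ru^{\otimes k})\le\sum_kkF_k^2\,\En(a)\le c_0\,\En(a).
\]
Now $\Phi_1(a,h)=\ip ah-\frac12\En(a)-\Psi(a)$, and the equilibrium maximizes $\Phi_1$ by Lemma~\ref{lem:NE}. Therefore
\[
\E[J_1(h')]\ge\E[\Phi_1(a',h')]\ge c_0\,\Phi_1(a,h)=c_0J_1(h).
\]
Since $\sigma(h')=\sigma(h)$ almost surely and $J_1(h)\ge0$, the claim follows.

(ii) By Lemma~\ref{lem:NE}, $V_1^{\dyn}$ is the supremum of $\Phi_1(a,\theta+h)$ over all $a$ and all feasible $h$. Given $a=ru$ and $\sigma\in\B$, the best $h$ with spending profile $\sigma$ is $h^i=\sqrt{\sigma_i}\,u^i$. Parametrizing $a$ by $(Y,Z)$ as in the proof of Theorem~\ref{thm:dynamic} gives \eqref{eq:concave}. The objective is concave, because the geometric mean is concave and $\psi(\sqrt\cdot)$ is convex. It is upper semicontinuous, and it tends to $-\infty$ as $\tr Z\to\infty$, since $I-K\succeq(1-\rho)I$. Hence the maximum is attained, and the corresponding $h$ is optimal.
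\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Write $c:=\sqrt{C_B}$, so that $c\ge2\Lambda\ge4M$.

\emph{Upper bound.} Let $\|h\|\le c$. Write the equilibrium in polar form $a=ru$, and let $\delta:=M-\|a\|\ge0$. Since $0\le r\le M$, we have $\|Mu-a\|^2\le M^2-\|a\|^2\le2M\delta$. Hence
\[
\ip a\theta+\tfrac p2\ip a{Ka}\le\Gamma_p(u)+\Lambda\sqrt{2M\delta}.
\]
Moreover, $\ip ah-\frac12\|a\|^2\le c\|a\|-\frac12\|a\|^2\le cM-\frac12M^2-(c-M)\delta$. Adding the two bounds and maximizing over $\delta$ gives
\[
J_p(\theta+h)\le cM-\frac{M^2}2+\Gamma_p(u)+\frac{M\Lambda^2}{2(c-M)}.
\]
The last term is at most $M\Lambda^2/c$.

\emph{Lower bound.} Let $u$ be a field of unit vectors and $f:=\theta+MKu$, so that $\|f\|\le\Lambda$. Set
\[
h:=\lambda u-f,\qquad\lambda:=\ip uf+\sqrt{c^2-\|f\|^2+\ip uf^2}\ge0.
\]
Then $\|h\|=c$, and hence $\lambda\ge c-\Lambda\ge M$. We have $\theta+h+K(Mu)=\lambda u$, and the projection of $\lambda u^x$ onto the ball of radius $M$ is $Mu^x$. Thus $Mu$ is the equilibrium. Since $\lambda\ge\ip uf+c-\Lambda^2/c$,
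\[
J_p(\theta+h)=M\lambda-M\ip uf+\Gamma_p(u)-\frac{M^2}2\ge cM-\frac{M^2}2+\Gamma_p(u)-\frac{M\Lambda^2}c.
\]
This proves \eqref{eq:large}. If $\theta$ and $h$ are static, then so is the equilibrium, because the best-response map preserves static profiles. Both arguments then apply with $u:X\to\{-1,1\}$.

\emph{Hardness.} Let $W$ be the adjacency matrix of a simple graph. Take $\theta=0$, $M=1$ and a fixed rational $\beta\in[-\rho,0)$. Then Assumption~\ref{ass:rho} holds, and
\[
\Gamma_p^{\stat}=\frac{p|\beta|}{2N^2}\Big(4\,\mathrm{maxcut}(W)-\sum_{i,j}W_{ij}\Big).
\]
For $\sqrt{C_B}=16N^2/|\beta|$, the error in \eqref{eq:large} is $|\beta|/(4N^2)$. An estimate of $V_p^{\stat}$ with the same error therefore determines the maximum cut, which is NP-hard to compute.
\end{proof}

\end{document}
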